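# ON THE CHOICE OF LOSS FOR CROSS-VALIDATION IN KERNEL NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Consider the kernel regression estimate on a uniform design, with a compact unimodal kernel and i.i.d. errors of mean zero and finite variance, when the bandwidth is cross-validated under a general loss. For convex losses of at most quadratic growth whose expectation is not flat at the origin, we find a necessary and sufficient condition for strong consistency at all continuous curves. For absolute error it is
$$|P(\varepsilon>0)-P(\varepsilon<0)|\le 3P(\varepsilon=0).$$
When the condition fails, the estimate is inconsistent on a dense open set of curves. Suppose further that the loss is Lipschitz, that the errors have a bounded density and all moments, and that the expected loss has nonzero slope and positive curvature at the origin. Then there is no nonconstant Lipschitz curve at which cross-validation comes within a constant factor of the smallest average squared error with probability tending to one. This becomes false for every Hölder exponent below one.

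**1. Introduction.** Stone (1974) allowed an arbitrary loss in cross-validation, but most of the theory for kernel regression concerns squared error. Wong (1983) proved strong consistency with no restriction on the range of bandwidths. Härdle and Marron (1985) and Li (1987) obtained asymptotic optimality for kernel and other linear estimates. Robust losses were brought into bandwidth choice by Leung, Marriott and Wu (1993) and Wang and Scott (1994). The closest work to ours is Leung (2005), who found for robust smoothers that the form of the loss has practically no first order effect on the bandwidth. That literature concerns losses centered at the curve being estimated, as an even loss is when the errors are symmetric. General oracle inequalities, such as those of van der Vaart, Dudoit and van der Laan (2006), bound the risk under the validation loss. Without such centering they do not bound the estimation error.

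This paper determines how far Wong's theorem extends when centering is not assumed. The question arises whenever an estimate of a mean is tuned by its absolute prediction error. The theory of point forecasts (Savage, 1971; Gneiting, 2011) suggests that this should work exactly when zero is a median of the errors. Cross-validation, however, compares only the members of a one-parameter family, and the answer is different. Theorem 1 gives the exact condition for consistency. Theorem 2 gives a lower bound, valid at each individual nonconstant Lipschitz curve, which shows that centering is necessary for efficiency under regularity conditions on the loss and errors. Theorem 3 measures the cost.

Let $Y_i=\theta(t_i)+\varepsilon_i$, $i=1,\dots,n$, with $\theta$ continuous on $[0,1]$, and let
$$\hat\theta(t)=\sum_j K[(t_j-t)/\lambda]Y_j\Big/\sum_jK[(t_j-t)/\lambda].$$
Write $\hat\theta_{-i}$ for the estimate computed without $Y_i$. For a loss $\rho$, put
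$$\mathrm{CV}(\lambda)=n^{-1}\sum_i\rho[Y_i-\hat\theta_{-i}(t_i)],\qquad \mathrm{ERR}(\lambda)=n^{-1}\sum_i[\hat\theta(t_i)-\theta(t_i)]^2 .$$
The bandwidth ranges over all $\lambda\le\infty$ for which CV is defined. Since a minimum need not exist, $\lambda_n^*$ denotes any measurable choice with $\mathrm{CV}(\lambda_n^*)\le\inf \mathrm{CV}+n^{-1}$.

**2. Statement of results.** The following conditions are assumed throughout.

(A1): $t_i=i/n$.

(A2): $K$ is a symmetric probability density, nonincreasing on $[0,\infty)$, positive on $(-1,1)$, Lipschitz on $[-1,1]$ and zero elsewhere.

(A3): $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

(A4): $|\rho(x)-\rho(y)|\le C|x-y|(1+|x|+|y|)$.

Condition (A4) holds for every convex loss of at most quadratic growth. The letters $c,C$ denote positive constants, independent of $n$ and $\lambda$, which may change from line to line.

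Let $M(x)=E\rho(\varepsilon_1-x)$, a locally Lipschitz function. When its left and right derivatives at zero exist, call them $\beta_-$ and $\beta_+$. The condition that decides consistency is
$$|\beta_++\beta_-|\le3(\beta_+-\beta_-).\tag{1}$$
Equivalently, $2\beta_-\le\beta_+$ and $\beta_-\le2\beta_+$. For $0<\lambda\le\infty$ define
$$G_\lambda(t)=\int_0^1K\Big(\frac{u-t}\lambda\Big)du,\qquad b_\lambda(t)=\frac1{G_\lambda(t)}\int_0^1K\Big(\frac{u-t}\lambda\Big)[\theta(u)-\theta(t)]\,du .$$
Put $b_0=0$, $B(\lambda)=\int_0^1b_\lambda^2$ and $\Phi(\lambda)=\int_0^1M(b_\lambda)$. Since $G_\lambda(t)=\int_0^tK(v/\lambda)dv+\int_0^{1-t}K(v/\lambda)dv$, the function $G_\lambda$ is concave and symmetric about $1/2$, and
$$G_\lambda(0)\le G_\lambda\le2G_\lambda(0),\qquad \int_0^1G_\lambda b_\lambda=0.\tag{2}$$
The factor 2 here is the source of the factor 3 in (1). We need two lemmas; all lemmas are proved in Section 3.

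LEMMA 1. *Outside one null set, the following hold along every subsequence of sample sizes and for all bandwidths $\lambda_n$.*

(i) *If $n\lambda_n$ is bounded, then along a further subsequence $\mathrm{ERR}(\lambda_n)$ has a positive limit and $\mathrm{CV}(\lambda_n)\to EM(Z)$, where $Z$ is a finite convex combination of independent copies of $\varepsilon_1$.*

(ii) *If $n\lambda_n\to\infty$ and $\lambda_n\to\lambda\in[0,\infty]$, then $\mathrm{CV}(\lambda_n)\to\Phi(\lambda)$ and $\mathrm{ERR}(\lambda_n)\to B(\lambda)$.*

LEMMA 2. *If $\beta_\pm$ exist and violate* (1)*, then $\{\theta:\inf_\lambda\Phi(\lambda)<M(0)\}$ is open and dense in $C[0,1]$.*

By Lemma 1(ii),
$$\limsup \mathrm{CV}(\lambda_n^*)\le\inf\Phi\le M(0)\quad\text{a.s.}\tag{3}$$
Lemma 1 also shows that $\mathrm{CV}(\lambda_n^*)\to M(0)$ along any subsequence on which $\mathrm{ERR}(\lambda_n^*)\to0$. Hence
$$\inf\Phi<M(0)\quad\Longrightarrow\quad\liminf \mathrm{ERR}(\lambda_n^*)>0\ \text{ a.s.}\tag{4}$$
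The variable $Z$ has mean zero and takes both signs. If $M$ is convex and is not affine on any neighborhood of zero, Jensen's inequality is therefore strict: $EM(Z)>M(0)$. In that case (3) gives
$$n\lambda_n^*\to\infty\quad\text{a.s.}\tag{5}$$

THEOREM 1. *Let $\rho$ be convex, and suppose that $M$ is not constant on any neighborhood of zero. If* (1) *holds, then $\mathrm{ERR}(\lambda_n^*)\to0$ a.s. for every continuous $\theta$. If* (1) *fails, then $\liminf \mathrm{ERR}(\lambda_n^*)>0$ a.s. for every $\theta$ in a dense open subset of $C[0,1]$.*

PROOF. The second assertion follows from Lemma 2 and (4).

Assume (1). If $M$ were affine near zero, (1) would force its slope to vanish, so (5) holds. By (3) and Lemma 1(ii), it suffices to show that $\Phi(\lambda)\le M(0)$, $\lambda>0$, implies $b_\lambda=0$.

By (1) there is an $\alpha$ such that both $\alpha$ and $2\alpha$ lie in $[\beta_-,\beta_+]$. Put $\pi=G_\lambda/G_\lambda(0)$. By (2), every value $\alpha\pi(t)$ is a subgradient of $M$ at zero, so
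$$M(b_\lambda(t))\ge M(0)+\alpha\pi(t)b_\lambda(t).$$
The right side integrates to $M(0)$. By continuity, equality must hold for every $t$.

Suppose $b_\lambda\ne0$. By (2) it takes both signs. If $\alpha=0$, equality makes $M$ constant near zero, which is excluded. If $\alpha\neq0$, equality gives $\alpha\pi=\beta_+$ where $b_\lambda>0$ and $\alpha\pi=\beta_-$ where $b_\lambda<0$. Then $\pi$ equals 1 on one nonempty open set and 2 on another. This is impossible, because a concave function with an interior minimum is constant. ∎

For $\rho(x)=|x|$ we have $\beta_\pm=P(\varepsilon_1<0)-P(\varepsilon_1>0)\pm P(\varepsilon_1=0)$.

COROLLARY 1. *Suppose that zero is not an interior point of the set of medians of $\varepsilon_1$. Cross-validation on absolute error is strongly consistent for all continuous $\theta$ if and only if $|P(\varepsilon_1>0)-P(\varepsilon_1<0)|\le3P(\varepsilon_1=0)$.*

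For example, errors equal to $-1,0,3$ with probabilities $0.6,0.2,0.2$ give consistency, although their only median is $-1$. The next statement does not require convexity.

COROLLARY 2. *A nonconstant loss satisfying* (A4) *gives strong consistency for all polynomials $\theta$ and all two-point error laws of mean zero if and only if $\rho(x)=a+a'x^2$ with $a'>0$.*

PROOF. Sufficiency follows from Theorem 1. Conversely, let $\rho$ be differentiable at $x>0$ and at $y<0$, and take the mean zero law on $\{x,y\}$. Every nonempty open subset of $C[0,1]$ contains a polynomial, so Lemma 2 and (4) force $M'(0)=0$. This says that $\rho'(x)/x=\rho'(y)/y$, the equation familiar from the characterization of losses for a mean (Savage, 1971). Since $\rho$ is locally Lipschitz, $\rho(x)=a+a'x^2$. If $a'<0$, then (4) applies to every nonconstant $\theta$. ∎

To study efficiency we add one condition.

(A5): $\rho$ is convex and Lipschitz, $\varepsilon_1$ has a bounded density and finite moments of all orders, and $\kappa=M''(0)$ exists and is positive.

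Write $\beta=M'(0)$. For absolute error, the requirement on $\kappa$ holds if the density is continuous and positive at zero.

Let $\|x\|^2=n^{-1}\sum x_i^2$, identify functions with their vectors of values at the $t_i$, and put $m=\min(n\lambda,n)$. Let $W$ be the matrix with $(WY)_i=\hat\theta_{-i}(t_i)$, and let $c_j$ be its column sums. Define
$$\mu=W\theta-\theta,\qquad r(\lambda)=E\|WY-\theta\|^2,\qquad T_\lambda(x)=n^{-1}\sum_j(c_j-1)x_j .$$
The variance term $r(\lambda)-\|\mu\|^2$ lies between $c/m$ and $C/m$; see (11) below. The quantity $-T_\lambda(Y)$ is the mean of the cross-validation residuals. Call a bandwidth sequence *regular* if $\lambda_n\to0$ and $n\lambda_n\to\infty$.

LEMMA 3. (i) *$B(2\lambda)\le CB(\lambda)$ for $\lambda\le1/8$. If $\theta$ is nonconstant, then $B(\lambda)\ge c\min(\lambda,1)^p$ for some $p>0$.*

(ii) *There is a constant $\gamma>0$, depending only on $K$, such that if $\theta$ is differentiable at $0$ and $1$, then*
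$$\int_0^1 b_\lambda=\gamma[\theta'(0)-\theta'(1)]\lambda^2+o(\lambda^2)\qquad(\lambda\to0).$$

(iii) *If $\theta$ is Hölder with exponent $s\in(0,1]$, then $\big|\|\mu\|-B(\lambda)^{1/2}\big|+\big|T_\lambda(\theta)-\int b_\lambda\big|\le Cn^{-s}$.*

LEMMA 4. *Let $S_H(x)$ be the largest of $|x_1+\dots+x_j|$ and $|x_n+\dots+x_{n-j+1}|$ over $j\le\min(H,n)$. Then $|T_\lambda(x)|\le Cn^{-1}S_{4m}(x)$ and $\sum_j|c_j-1|\le Cm$.*

LEMMA 5. *Assume* (A5)*, and let $\theta$ be nonconstant and Hölder with a positive exponent. Then $\inf r\ge cn^{-1+\delta_0}$ for some $\delta_0>0$. Almost surely, uniformly in $\lambda$,*
$$\mathrm{CV}(\lambda)=C_n+\beta T_\lambda(Y)+Q(\lambda)+o(r(\lambda)),\tag{6}$$
*where $C_n$ does not depend on $\lambda$, and $Q$ is nonrandom with $cr\le Q\le Cr$. Along regular sequences $Q/r\to\kappa/2$. Outside one null set, $\mathrm{ERR}(\lambda_n)/r(\lambda_n)\to1$ whenever $n\lambda_n\to\infty$.*

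For such $\theta$, Lemmas 1 and 3 show that each of $r(\lambda_n)\to0$ and $\mathrm{ERR}(\lambda_n)\to0$ is equivalent to regularity. Consequently
$$\inf \mathrm{ERR}/\inf r\to1\quad\text{a.s.}\tag{7}$$

The idea of the lower bound is as follows. For a Lipschitz curve, the noise in $T_\lambda(Y)$ is much larger than $Q(\lambda)$ at every good bandwidth. Only the mean of $T_\lambda(Y)$ can overcome this noise. That mean is essentially independent of $n$, so it cannot favor the good bandwidths of two different sample sizes.

THEOREM 2. *Assume* (A5).

(a) *If $\beta=0$, then $\mathrm{ERR}(\lambda_n^*)/\inf \mathrm{ERR}\to1$ a.s. for every nonconstant $\theta$ that is Hölder with a positive exponent.*

(b) *If $\beta\ne0$, then for every nonconstant Lipschitz $\theta$ and every finite $D_0$,*
$$\limsup_{n\to\infty}P\{\mathrm{ERR}(\lambda_n^*)>D_0\inf \mathrm{ERR}\}>0 .$$

(c) *For every $s\in(0,1)$ there is a nonconstant $\theta$, Hölder with exponent $s$, for which the convergence in* (a) *holds whatever the value of $\beta$.*

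PROOF OF (a) AND (c). Suppose that
$$\sup_\lambda|\beta T_\lambda(Y)|/r(\lambda)\to0\quad\text{a.s.}\tag{8}$$
Then $\mathrm{CV}-C_n=(1+o(1))Q$ uniformly, so $r(\lambda_n^*)=O(\inf r)\to0$. Thus $\lambda_n^*$ is regular, as are the near minimizers of $r$. Since $Q/r\to\kappa/2$ along both, $r(\lambda_n^*)/\inf r\to1$. Lemma 5 and (7) give the asserted convergence. This proves (a).

For (c) we may take $s\ge1/2$. Let $\theta(t)=\sum_{j\ge0}2^{-js}\sin(2\pi2^jt)$, which is Hölder with exponent $s$. The bias of periodic smoothing has squared $L^2$ norm
$$\tfrac12\sum_j4^{-js}[1-\hat K(2\pi2^j\lambda)]^2,\qquad \hat K(\omega)=\int K(u)\cos\omega u\,du .$$
For small $\lambda$, the term with $1\le2^j\lambda<2$ is at least $c\lambda^{2s}$. The periodic bias is uniformly $O(\lambda^s)$ and agrees with $b_\lambda$ outside a set of measure $2\lambda$. With Lemma 3 this gives $r\ge c[(m/n)^{2s}+m^{-1}]$ for all $\lambda$. Therefore
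$$m^{1/2}/n\le\min\{Cr^{(1+s)/(2s)},\,n^{-1/2}\}\le Cr\,n^{-(1-s)/(2+2s)} .$$
Now $c_j=c_{n+1-j}$ and $\theta(t_j)+\theta(t_{n+1-j})=O(n^{-s})$, so Lemma 4 gives $|T_\lambda(\theta)|\le Cm^{1/2}/n$. Because the errors have all moments, Lemma 4 and the Borel–Cantelli lemma give, for each $\delta>0$, $|T_\lambda(\varepsilon)|\le n^{\delta}m^{1/2}/n$ for all $\lambda$ and all large $n$, a.s. Hence (8) holds. ∎

PROOF OF (b). Put $A=\sigma^2\int K^2$. For real $x\ge1$ let
$$\bar r_x(\lambda)=B(\lambda)+A/(x\lambda),\qquad R_x=\inf_{\lambda>0}\bar r_x(\lambda).$$
By Lemma 3(iii), $r/\bar r_n\to1$ along regular sequences. By Lemma 3(i), $R_x>0$ and $xR_x\to\infty$. The functions $b_\lambda/\lambda$ are uniformly bounded and, by symmetry of $K$, tend to zero at each interior point where $\theta$ is differentiable. Thus $B(\lambda)=o(\lambda^2)$, and
$$R_x=o(x^{-2/3}).\tag{9}$$

Suppose (b) fails for some $D_0\ge1$. Put $D=2D_0$ and $\Lambda_x=\{\lambda:\bar r_x(\lambda)\le DR_x\}$. By Lemma 5 and (7),
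$$P\{\lambda^*_{\lfloor x\rfloor}\in\Lambda_x\}\to1.\tag{10}$$

*Step 1: two sample sizes with separated good bandwidths.* The function $R_x$ is concave in $1/x$, hence continuous, and $x^{1/2}R_x\to0$. We may therefore let $x\to\infty$ through points at which $x^{1/2}R_x$ attains its running minimum. At these points
$$R_{x/y}\ge y^{1/2}R_x\qquad(1\le y\le x).$$
Put $\ell=1/(xR_x)$, so that $\ell\to0$. If $z\ge1$ is fixed and $B(\lambda)\le zR_x$, the choice $y=(z+1)^2$ gives
$$(z+1)R_x\le R_{x/y}\le zR_x+Ay/(x\lambda),$$
that is, $\lambda\le A(z+1)^2\ell$. In particular,
$$\Lambda_x\subset[A\ell/D,\ A(D+1)^2\ell].$$

Take any $\lambda\in\Lambda_x$. For fixed $j$ and $J$ and large $x$, Lemma 3(i) gives
$$R_{x/J}\le\bar r_{x/J}(2^j\lambda)\le D(C^j+J2^{-j})R_x .$$
Choose first $j$ and then $J$ so that the right side is at most $JR_x/[2D(D+1)^2]$. Every $\lambda\in\Lambda_{x/J}$ satisfies $AJ/(x\lambda)\le DR_{x/J}$ and $B(\lambda)\le DJR_x$. Hence
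$$\Lambda_{x/J}\subset[2A(D+1)^2\ell,\ L\ell],\qquad L=A(DJ+1)^2 .$$

*Step 2: the criterion on these sets.* Let $n$ be either $\lfloor x\rfloor$ or $\lfloor x/J\rfloor$, and put $\nu=(\ell/x)^{1/2}=1/(xR_x^{1/2})$. By (9), $R_x=o(\nu)$, $n^{-1}=o(\nu)$ and $n\ell^3\to\infty$. On $\Lambda_x\cup\Lambda_{x/J}$ we have $r=O(R_x)$. So (6) and Lemma 3(iii) give, uniformly on this set,
$$\mathrm{CV}(\lambda)=C_n+\beta\int b_\lambda+\beta T_\lambda(\varepsilon)+o_P(\nu).$$

*Step 3: the noise can favor either set.* Let $q(t)=\min(t,1-t)$ and $H=\lceil4nL\ell\rceil$. Then $H\to\infty$, $H=o(n)$ and $H^{1/2}/n\asymp\nu$. For fixed real $z$ consider the event
$$E_z=\{S_H(\varepsilon-z\nu\ell^{-2}q)\le H^{1/2}\}.$$
The first $H$ partial sums of $z\nu\ell^{-2}q$ from either end, divided by $H^{1/2}$ and indexed by $j/H$, converge uniformly to a fixed parabola. The errors at the two ends are independent. Donsker's theorem and the full support of Wiener measure therefore give $\liminf P(E_z)>0$.

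On $E_z$, Lemma 4 and Lemma 3(ii), (iii), applied to $q$, give
$$|T_\lambda(\varepsilon)-2\gamma z\nu(\lambda/\ell)^2|\le C\nu\qquad(\lambda\in\Lambda_x\cup\Lambda_{x/J})$$
for all large $x$, with $C$ independent of $z$. By Step 1, $(\lambda^2-\lambda'^2)/\ell^2\ge3(A/D)^2$ whenever $\lambda\in\Lambda_{x/J}$ and $\lambda'\in\Lambda_x$. Fix $z$ with $\beta z$ sufficiently large. For all such pairs, $\beta T_\lambda(\varepsilon)-\beta T_{\lambda'}(\varepsilon)$ is then at least $\nu$ on $E_z$ and at most $-\nu$ on $E_{-z}$.

Take $n=\lfloor x/J\rfloor$. By (10), with probability bounded away from zero, $E_z$ occurs and $\lambda_n^*\in\Lambda_{x/J}$. Step 2 then forces the nonrandom inequality
$$\inf_{\Lambda_{x/J}}\beta\int b_\lambda\ \le\ \inf_{\Lambda_x}\beta\int b_\lambda-\nu/2$$
for large $x$. Taking $n=\lfloor x\rfloor$ and $E_{-z}$ gives the same inequality with the two sets interchanged. This is a contradiction. ∎

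For smooth curves with unequal end slopes, the cost is a power of $n$ or worse.

THEOREM 3. *Assume* (A5)*, let $\theta\in C^1[0,1]$, and put $\tau=\beta[\theta'(0)-\theta'(1)]$.*

(a) *If $\tau<0$, then $\liminf \mathrm{ERR}(\lambda_n^*)>0$ a.s.*

(b) *If $\tau>0$, then $1/\mathrm{ERR}(\lambda_n^*)=O_P(n^{2/3})$. If in addition $\beta\theta$ is concave, then $\mathrm{ERR}(\lambda_n^*)=O_P(n^{-2/3})$.*

For comparison, $B(\lambda)=O(\lambda^3)$ when $\theta\in C^2[0,1]$, so $\inf \mathrm{ERR}=O(n^{-3/4})$ a.s. by (7). As an example, take absolute error and centered standard exponential errors, for which $\beta=1-2/e>0$. Among nonaffine $C^2$ curves, the method is inconsistent at every convex one, and it loses a factor of order at least $n^{1/12}$ at every concave one.

PROOF. Since $B(\lambda)=o(\lambda^2)$, Lemma 3(ii) gives $\Phi(\lambda)-M(0)=\gamma\tau\lambda^2+o(\lambda^2)$. Part (a) follows from (4).

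For (b), choose $c_0>0$ and $\lambda_0\le1$ such that $\beta\int b_\lambda\ge2c_0\lambda^2$ on $(0,\lambda_0]$. We use the dyadic argument of cube root asymptotics (Kim and Pollard, 1990). Let $u_j=2^jn^{-1/3}$ and $X_j=\sup_{\lambda\le u_j}|\beta T_\lambda(\varepsilon)|$. Lemma 4 and Doob's inequality give $EX_j^2\le Cu_j/n$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$,
$$E\sup_{\lambda\le\lambda_0}\big(|\beta T_\lambda(\varepsilon)|-c_0\lambda^2\big)_+\le EX_0+\sum_{j\ge1}\frac{EX_j^2}{4c_0u_{j-1}^2}=O(n^{-2/3}).$$
By (6), $\mathrm{CV}(n^{-1/3})-C_n=O_P(n^{-2/3})$. On the event $\{\lambda_n^*\le\lambda_0\}$, (6) and Lemma 3(iii) therefore yield
$$c_0\lambda_n^{*2}+c\,r(\lambda_n^*)=O_P(n^{-2/3}).$$
As $r\ge c/(n\lambda)$, the order of $r(\lambda_n^*)$ on this event is exactly $n^{-2/3}$ in probability. On its complement, $r(\lambda_n^*)$ is bounded away from zero. Also $\mathrm{ERR}(\lambda_n^*)/r(\lambda_n^*)\to1$ by (5) and Lemma 5. This proves the first assertion of (b).

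For the second it suffices to show $\lambda_n^*\to0$. Symmetry gives
$$\beta\int b_\lambda=\frac12\iint K\Big(\frac{u-t}\lambda\Big)[\beta\theta(u)-\beta\theta(t)]\Big[\frac1{G_\lambda(t)}-\frac1{G_\lambda(u)}\Big]du\,dt .$$
This is unchanged when $\theta(t)$ is replaced by $[\theta(t)+\theta(1-t)]/2$. After the replacement, $\beta\theta$ and $G_\lambda$ are both nonincreasing in $|t-1/2|$, so the integrand is nonnegative. Since $M(x)>M(0)+\beta x$ for $x\ne0$, and $B(\lambda)>0$, we get $\Phi(\lambda)>M(0)$ for all $\lambda>0$. Now apply (3), (5) and Lemma 1(ii). ∎

**3. Proof of the lemmas.** Write $h=n\lambda$. The criterion is defined only if $h\ge1$, and all admissible $h<2$ give the same matrix $W$. If $h\ge3/2$, each $i$ has at least $cm$ indices $j\ne i$ within distance $2h/3$, so the denominator of $\hat\theta_{-i}(t_i)$ lies between $cm$ and $Cm$. Consequently, with $W_{ij}=0$ for $j\notin\{1,\dots,n\}$,
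$$0\le W_{ij}\le\frac Cm1\{0<|i-j|\le h\},\qquad \sum_j|W_{i,j+1}-W_{ij}|\le\frac Cm,\qquad \frac cm\le\sum_jW_{ij}^2\le\frac Cm.\tag{11}$$
The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Thus $W$ has bounded norm. Also
$$|\hat\theta(t_i)-(WY)_i|\le Cm^{-1}|Y_i-(WY)_i|.\tag{12}$$

PROOF OF LEMMA 1. By (A4),
$$\Big|n^{-1}\sum_i[\rho(x_i)-\rho(y_i)]\Big|\le C\|x-y\|(1+\|x\|+\|y\|).\tag{13}$$
Discard a null set so that $\max_{i\le n}|\varepsilon_i|=o(n^{1/2})$ and the strong law holds for each of the stationary, finitely dependent sequences
$$\varepsilon_i\varepsilon_{i+j},\qquad \rho(\varepsilon_i-x),\qquad \rho\Big(\varepsilon_i-\sum_{j\ne0}w_j\varepsilon_{i+j}\Big).$$
Here $x$ is rational and $w$ is any finitely supported rational sequence.

In case (i), the bias tends to zero uniformly, and the boundedly many boundary rows contribute nothing in the limit. The other rows are moving averages. Pass to a subsequence along which their weights converge, both for $W$ and for $\hat\theta$. The limit of CV follows from (13). The limit of ERR is $\sigma^2$ times a sum of squares of weights that add to one, and so is positive.

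In case (ii), fix $k$ and let $\varepsilon^{(k)}_i=k^{-1}(\varepsilon_i+\dots+\varepsilon_{i+k-1})$. By (11), the matrix taking $(\varepsilon_j)_{j<n+k}$ to $W\varepsilon-W\varepsilon^{(k)}$ has absolute row sums at most $Ck/m$ and bounded absolute column sums. Its norm tends to zero. Since $\|\varepsilon^{(k)}\|^2\to\sigma^2/k$ and $k$ is arbitrary, $\|W\varepsilon\|\to0$.

Further, $\max_i|\mu_i-b_\lambda(t_i)|\to0$, by uniform continuity if $\lambda=0$ and by Riemann sums otherwise. With (12), this gives the limit of ERR. By (13),
$$\mathrm{CV}(\lambda_n)=n^{-1}\sum_i\rho[\varepsilon_i-b_\lambda(t_i)]+o(1).$$
Approximating $b_\lambda$ uniformly by rational-valued step functions shows that the limit is $\Phi(\lambda)$. ∎

PROOF OF LEMMA 2. For fixed $\lambda$, $\Phi(\lambda)$ is continuous in $\theta$, so the set is open. For density we construct a perturbation whose bias has one sign very near the boundary and the other sign in the interior. For $x\ge0$ put
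$$g(x)=\int_0^\infty K(y-x)\,dy,\qquad \Pi\phi(x)=g(x)^{-1}\int_0^\infty K(y-x)\phi(y)\,dy .$$
Then $g(0)=1/2$ and $g=1$ on $[1,\infty)$. The Markov chain with transition operator $\Pi$ leaves $[0,1]$ within three steps with probability at least $(\int_{1/2}^1K)^3$. Hence, for $0<\eta<1$, the series
$$\phi=\sum_{j\ge0}(1_{[0,1]}\Pi)^j1_{[0,\eta]}$$
converges uniformly. The function $v=\Pi\phi-\phi$ equals $-1_{[0,\eta]}$ on $[0,1]$, is nonnegative on $(1,2]$, and vanishes beyond 2. By symmetry of $K$, $\int gv=0$. Its negative and positive parts therefore satisfy
$$\int v^-=\eta,\qquad \int v^+=\int_0^\eta g=\eta/2+o(\eta).$$
Let $I(v)=\int(\beta_+v^+-\beta_-v^-)$. Then
$$I(v)=\eta(\beta_+/2-\beta_-)+o(\eta),\qquad I(-v)=\eta(\beta_+-\beta_-/2)+o(\eta).$$
Since (1) fails, one of these is negative for small $\eta$.

The operator $\Pi$ is bounded on $L^1$. After a change of sign if necessary and an $L^1$ approximation, we obtain a continuous $\phi$, vanishing on $[1,\infty)$, for which $v=\Pi\phi-\phi$ has $I(v)<0$. It follows that $\int[M(av)-M(0)]<0$ for all small $a>0$.

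Let $\theta_1$ be $C^2$ and constant near each endpoint. Such functions are dense, and their bias is uniformly $O(\lambda^2)$. For $\theta(t)=\theta_1(t)+a\phi(t/\lambda)$,
$$\Phi(\lambda)-M(0)=\lambda\int[M(av)-M(0)]+O(\lambda^2),$$
which is negative for small $\lambda$. Since $a$ can be arbitrarily small, the set is dense. ∎

PROOF OF LEMMA 3. (i) Rescale $[0,1]$ to $[0,X]$, where $X=1/\lambda\ge8$. For $a=1,2$ put $K_a=a^{-1}K(\cdot/a)$ and
$$f_a(t)=\int_0^XK_a(t-u)[\theta(t)-\theta(u)]\,du,\qquad F_a=\int_0^Xf_a^2 .$$
The normalizing factors lie in $[1/2,1]$, so it suffices to prove $F_2\le CF_1$. The main task is to control $\theta$ near the endpoints, for which we use the hole-filling device of Widman (1971).

For an interval $I$, let
$$\Omega(I)=\iint_{I^2}[\theta(t)-\theta(u)]^2,\qquad \mathcal E(I)=\iint_{I^2}K(t-u)[\theta(t)-\theta(u)]^2 .$$
If $\Delta(z)=\int_{t,t+z\in I}[\theta(t+z)-\theta(t)]^2dt$, the triangle inequality gives $\Delta(kz)\le k^2\Delta(z)$ for positive integers $k$. Take $k=\lceil2|I|\rceil$, integrate over $0\le z\le|I|/k$, and use $K(1/2)>0$. This gives
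$$\Omega(I)\le C|I|^3\mathcal E(I)\qquad(|I|\ge1).\tag{14}$$

Write $e(x)=\mathcal E([0,x])$. For $1\le x\le X-1$, let $\bar\theta$ be the mean of $\theta$ over $I=[x-1,x+1]$. Then
$$\int_0^x(\theta-\bar\theta)f_1=\tfrac12e(x)+\iint_{t<x<u}K(t-u)[\theta(t)-\theta(u)][\theta(t)-\bar\theta].$$
By Cauchy–Schwarz and (14), the double integral is at most $C\mathcal E(I)\le C[e(x+1)-e(x-1)]$ in absolute value. The left side is at most
$$[F_1\Omega([0,x+1])]^{1/2}\le\tfrac14e(x+1)+Cx^3F_1 .$$
Since $e(x-1)\le e(x)$, rearrangement gives
$$e(x-1)\le\zeta e(x+1)+Cx^3F_1$$
with $\zeta<1$ depending only on $K$. On the whole interval there is no double integral, and the same calculation gives $e(X)\le CX^3F_1$. Iterating over $x=3,5,\dots$ yields $e(2)\le CF_1$. By (14) and symmetry,
$$\Omega([0,2])+\Omega([X-2,X])\le CF_1.\tag{15}$$

Extend $\theta$ to an even function of period $2X$ and put $\tilde f_a=\theta-K_a*\theta$. The difference $\tilde f_a-f_a$ involves only differences of values of $\theta$ within one of the two end intervals. Thus (15) gives $\int_0^X(\tilde f_a-f_a)^2\le CF_1$. Since $0\le1-\hat K(2\omega)\le4[1-\hat K(\omega)]$, Parseval's identity gives $\int_0^X\tilde f_2^2\le16\int_0^X\tilde f_1^2$. Hence $F_2\le CF_1$.

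Return to $[0,1]$. The function $B$ is continuous on $(0,\infty]$. For nonconstant $\theta$ it is positive there, because
$$\int\theta G_\lambda b_\lambda=-\tfrac12\iint K[(u-t)/\lambda][\theta(u)-\theta(t)]^2<0 .$$
Iterating the doubling inequality gives the polynomial lower bound.

(ii) For small $\lambda$, (2) gives $\int b_\lambda=\int(1-G_\lambda/\lambda)b_\lambda$, and this integrand vanishes on $[\lambda,1-\lambda]$. Uniformly for $0\le x\le1$,
$$G_\lambda(\lambda x)=\lambda g(x),\qquad b_\lambda(\lambda x)=\frac{\lambda\theta'(0)}{g(x)}\int_x^1uK(u)\,du+o(\lambda).$$
At the other end, $-\theta'(1)$ replaces $\theta'(0)$. The assertion follows with
$$\gamma=\int_0^1\frac{1-g(x)}{g(x)}\int_x^1uK(u)\,du\,dx>0 .$$

(iii) Since $T_\lambda(\theta)=n^{-1}\sum\mu_i$, it suffices to show $|\mu_i-b_\lambda(t)|\le Cn^{-s}$ for $t\in[t_i-1/n,t_i]$. If $h\le4$, both terms are $O(n^{-s})$. Otherwise, because $K$ has bounded variation, the step density with values $nW_{ij}$ is within $C/m$ in $L^1$ of $K[(\cdot-t)/\lambda]/G_\lambda(t)$. On the supports of these densities $|\theta-\theta(t)|\le C(m/n)^s$. Replacing $\theta$ by its grid values costs $Cn^{-s}$. The total error is at most $C(m^{s-1}+1)n^{-s}$. ∎

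PROOF OF LEMMA 4. If $2\lfloor h\rfloor<j\le n-2\lfloor h\rfloor$, every row meeting column $j$ is a complete moving average, so $c_j=1$. The remaining indices form one or two intervals, each of length at most $4m$ and adjacent to an end of the design. Each such interval meets $O(m)$ rows. By (11), $c_j-1$ is bounded and has bounded total variation on it. Summation by parts finishes the proof. ∎

PROOF OF LEMMA 5. For $\lambda\le n^{-\delta_0}$, use $r\ge c/m$. For larger $\lambda$, Lemma 3 gives $r^{1/2}\ge cn^{-p\delta_0/2}-Cn^{-s}$. A small enough $\delta_0$ proves the first assertion.

Write $|\cdot|_k$ for the $L^k$ norm of a random variable. Let $F$ be a function of the errors, and let $F^{(j)}$ result from replacing $\varepsilon_j$ by an independent copy $\varepsilon_j'$. For $k\ge2$,
$$|F-EF|_k\le C_k\Big(\sum_j|F-F^{(j)}|_k^2\Big)^{1/2}.\tag{16}$$
This is the square function inequality of Burkholder (1973) for the Doob martingale of $F$, followed by Minkowski's and Jensen's inequalities. Constants below may depend on $k$.

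Put $d=WY-\theta=\mu+W\varepsilon$. By (11) and (16), $|(W\varepsilon)_i|_k\le Cm^{-1/2}$, and hence
$$|d_i|_k\le C|d_i|_2\le C.\tag{17}$$
Define
$$V(e,x)=\rho(e-x)-\rho(e)-\beta x,\qquad N(x)=EV(\varepsilon_1,x)=M(x)-M(0)-\beta x .$$
With $C_n=n^{-1}\sum[\rho(\varepsilon_i)+\beta\varepsilon_i]$ we have the identity
$$\mathrm{CV}(\lambda)=C_n+\beta T_\lambda(Y)+n^{-1}\sum_iV(\varepsilon_i,d_i).\tag{18}$$
Since $d_i$ is independent of $\varepsilon_i$, the last term has mean $Q(\lambda)=n^{-1}\sum EN(d_i)$.

*The mean.* The right derivative $\psi$ of $\rho$ is bounded and nondecreasing. As the errors have a bounded density, $M'(x)=-E\psi(\varepsilon_1-x)$ is Lipschitz. Together with convexity and $\kappa>0$, this gives
$$\frac{cx^2}{1+|x|}\le N(x)\le Cx^2,\qquad |N(x)-\kappa x^2/2|\le\eta x^2+C_\eta|x|^3$$
for every $\eta>0$. By Cauchy–Schwarz and (17),
$$E\frac{d_i^2}{1+|d_i|}\ge\frac{(Ed_i^2)^2}{Ed_i^2+E|d_i|^3}\ge cEd_i^2 .$$
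Thus $cr\le Q\le Cr$. Along a regular sequence $\max_i|d_i|_2\to0$, so (17) also gives $Q/r\to\kappa/2$.

*The fluctuations.* Fix $\delta>0$ and put $D_i=|\mu_i|+n^\delta m^{-1/2}$. We claim that both $F=\sum V(\varepsilon_i,d_i)$ and $F=\sum d_i^2$ satisfy
$$|F-F^{(j)}|_k\le C\Big(D_j+\sum_iW_{ij}D_i\Big).\tag{19}$$
Resampling $\varepsilon_j$ changes $d_i$ by $W_{ij}(\varepsilon_j'-\varepsilon_j)$. For the sum of squares, (19) follows by expansion and Hölder's inequality.

For the other sum, the $j$th term changes by at most $C|d_j|$. Consider the event that $|d_i|\le D_i$ for all $i$, both before and after resampling. Its complement has probability smaller than any power of $n^{-1}$. The terms with $i\ne j$ always change by at most $C|\varepsilon_j-\varepsilon_j'|$ in total, so their contribution on the complement is negligible. On the event, monotonicity of $\psi$ bounds their total change by
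$$|\varepsilon_j-\varepsilon_j'|\Big\{\Big|\sum_iW_{ij}[\psi(\varepsilon_i)+\beta]\Big|+\sum_iW_{ij}[\psi(\varepsilon_i+D_i)-\psi(\varepsilon_i-D_i)]\Big\}.$$
The first sum has mean zero. The second has mean at most $C\sum_iW_{ij}D_i$, because $M'$ is Lipschitz. By (11) and (16), each differs from its mean by at most $Cm^{-1/2}$ in $L^{2k}$. This proves (19).

Since $W$ has bounded norm and $\|D\|^2\le Cn^{2\delta}r$, (16) and (19) give
$$n^{-1}|F-EF|_k\le Cn^\delta(r/n)^{1/2}.$$

*Uniformity in the bandwidth.* Let $h$ run through the multiples of $1/(2n^3)$ in $[3/2,n^4]$. Taking $k$ large and using the Borel–Cantelli lemma, we have a.s., for all large $n$ and all grid points,
$$n^{-1}|F-EF|\le Cn^{2\delta}(r/n)^{1/2}.\tag{20}$$
Rounding $h\in[3/2,n^4]$ down to the grid preserves its integer part, so by (A2) the entries of $W$ change by $O(n^{-3})$. The same bound holds when $h>n^4$ is replaced by $n^4$. Eventually $\max_{i\le n}|\varepsilon_i|\le n^{1/4}$, and then $F/n$ and $EF/n$ change by $o(n^{-1})$. Thus (20) holds for all bandwidths.

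For $4\delta<\delta_0$, the right side of (20) is $o(r)$ uniformly. This proves (6), and also $\|d\|^2/r\to1$ uniformly. Finally, (12) gives $|\mathrm{ERR}^{1/2}-\|d\||=O(m^{-1})$ a.s., which is $o(r^{1/2})$ when $m\to\infty$. ∎
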